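\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\bD}{\mathbb D}
\newcommand{\sC}{\mathsf C}
\newcommand{\cE}{\mathcal E}
\newcommand{\fp}{\mathfrak p}
\newcommand{\bu}{\mathbf u}
\newcommand{\mf}{\mathrm{mf}}
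\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Law}{Law}

\title{Mean-Field Limits of Partially Observed Games\\
with Pooled Counts and Vanishing Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ self-interested agents with hidden interacting jump-diffusion
states. They are monitored through anonymous pooled counts whose intensities
are $N$ times smooth nonnegative functions of an empirical average. In the
limit, one agent affects these counts only where the population intensity
vanishes. There it creates arrivals at an alarm rate given by a derivative of
the intensity. On a finite horizon, under Lipschitz and boundedness
assumptions, the outcome of every approximate Nash equilibrium is within
$O(N^{-\alpha})$ of that of an approximate equilibrium of the resulting mean
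field game with alarms. If a controller may choose what to disclose, and
sampling errors cannot cause arrivals on silent channels, then the converse
also holds and the equilibrium sets converge. For time-homogeneous intensities
on a compact set of averages, the usual mean field game contains the limits of
Nash equilibria for all dynamics and costs if and only if the alarm rate is
identically zero. In an example with a variance-dependent intensity, the limit
set jumps at an explicit threshold from one inefficient outcome to a continuum
containing the McKean--Vlasov optimum.
\end{abstract}

\section{Introduction}

Large systems are often observed through pooled counts: trades, claims or
failures are recorded by time and type, but not by the agent who caused them.
A mean-field model of such a system rests on the premise that no single agent
can change what the others observe. With $N$ agents, an active channel has
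intensity of order $N$, and one agent's contribution is lost in the noise. On a
channel that the population keeps silent, however, one arrival proves that
someone has deviated, and the population may react. We ask what the
large-population limit is when channels can be silent.

Filtering from counts of transactions is studied by \citet{zeng}, and
\citet{xya} prove a maximum principle for counting observations with uniformly
positive intensities. Our starting point is \citet{xyb}, where the intensities
may vanish and may depend on the state distribution. They show that the
derivative of the physical probability is the sum of a score term and a
singular measure carried by histories of zero baseline probability. Their paper
concerns one decision maker, but it suggests the following heuristic for finite
populations. One agent perturbs the distribution by $1/N$, and this
perturbation is seen in $N$ records at once. The information in the score term
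should then disappear, while the singular mass adds up to order one.

Limits of Nash equilibria have been identified with possibly random mean field
equilibria by \citet{lacker16} for open-loop controls, and by
\citet{cdll,lacker20,djete} for closed-loop controls of nondegenerate
diffusions. \citet{iz} prove convergence of sets of equilibrium values, and we
follow them in defining the limit through approximate equilibria. Under partial
observation, \citet{sc} and \citet{sbr} construct approximate Nash equilibria
from mean-field solutions. Punishments can produce other limits in ergodic
games \citep{cr}, or when the empirical distribution is observed exactly
\citep{dgg}.

In discrete time, \citet{green,sabourian,flp,ans} show that sufficiently noisy
observation makes agents negligible, and \citet{sw} quantify this by
information-theoretic bounds. It is well known in that literature that the
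conclusion can fail without noise. Poisson monitoring, and the benefit of
withholding its results, appear in \citet{amp}. Pooled counts with vanishing
intensities lie between the noisy and noiseless cases, because the behaviour of
the population determines which case applies at each time. We know of no
earlier identification of the limit for such observations.

In this paper, the agents control hidden jump-diffusions that interact through
the average $m^N_t$ of a function $\phi$ of their states and actions. Each agent
has a private counting observation. There are also pooled channels with
intensities $N\lambda_k(m_t^N)$. The pooled counts are either public, or are
seen by a controller who commits in advance to what it will disclose and do.
The limit is governed by the \emph{alarm rate}
\begin{equation}\label{eq:intro}
\ind_{\{\lambda_k(m)=0\}}\,
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0+}\lambda_k\bigl((1-s)m+s\phi(x,u)\bigr).
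\end{equation}
In the \emph{mean field game with alarms}, the population has a strategy defined
on all counting histories. A representative agent minimizes its cost knowing
that, in state $x$ and with action $u$, it produces arrivals at the rate
\eqref{eq:intro}. No arrival occurs in equilibrium, but the reaction to an
arrival enters the agent's incentives.

We assume a finite horizon, Lipschitz coefficients, bounded costs and
intensities, Lipschitz derivatives of $\phi$ and $\lambda_k$, and a Lipschitz
square root of the private intensity. Theorem~\ref{thm:main} shows that every
approximate Nash outcome is close to an approximate equilibrium outcome of the
game with alarms. The error is a power of $1/N$, uniformly over asymmetric,
discontinuous and path-dependent strategies. Under Assumption~\ref{ass:false},
which excludes false alarms caused by sampling, every limit outcome is attained
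with a suitable disclosure rule. Proposition~\ref{prop:public} gives a converse
for exact equilibria when the counts are public. For time-homogeneous
intensities on a compact set, Theorem~\ref{thm:criterion} shows that the usual
mean field limit is valid for all games exactly when \eqref{eq:intro} vanishes
identically. This criterion needs neither a controller nor
Assumption~\ref{ass:false}. Proposition~\ref{prop:convex} shows that alarms are
also harmless in convex games with Lipschitz dependence on the action, provided
that only the states are monitored.

The main difficulty is that the agents react to a record with order $N$
arrivals, which could correlate them at a macroscopic level. We exclude this by
the relative entropy method \citep{baz,jw}. The usual lower bound on the
intensity is replaced by two versions of the square-root inequality of
\citet{glaeser}, one for moving mass and one for reweighting it. They leave a
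logarithmic loss, which is absorbed by an Osgood-type argument. The effect of
one agent is then isolated by a Hellinger estimate in the spirit of \citet{kls},
averaged over the agents as in \citet{flp} and \citet{lacker20}.

Finally, we compute the whole limit set in a free-riding game with intensity
$\lambda_0+\beta\tanh(\text{variance})$, a form taken from \citet{xyb}. If
$\lambda_0>0$, or if $\beta$ is below an explicit threshold, everyone free
rides. Otherwise every path of free riding is a limit outcome, including the
McKean--Vlasov optimum.

Section~\ref{sec:model} sets up the two games. Section~\ref{sec:one} computes
the effect of one agent on the pooled counts. Section~\ref{sec:limit} proves the
limit theorem and the criterion, and Section~\ref{sec:example} treats the
example.

\section{Model and well-posedness}\label{sec:model}

\subsection{Preliminaries}

Fix $T>0$. Let $\tau$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$, so
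that terminal costs and actions need no separate notation. Let $\sC$ be a
bounded closed convex subset of a separable Hilbert space $\mathsf H$. The
agents' actions lie in a Polish space $U$, and the controller's actions in a
bounded Borel set $A\subset\R^q$. Given $\phi:\R^d\times U\to\sC$, a population
with state--action distribution $\mu$ has the \emph{aggregate}
$m=\int\phi\dd\mu\in\sC$.

The coefficients $b,\sigma,\eta$, the private intensity $\gamma$ and the cost
$f$ are Borel functions of $(t,x,m,u,a)$. They take values in $\R^d$,
$\R^{d\times d_W}$, $L^2(E,\nu;\R^d)$, $[0,\infty)$ and $\R$, respectively, where
$\nu$ is a $\sigma$-finite measure on a standard Borel space $E$. The following
two assumptions, with a constant $L\ge1$, hold throughout the paper.

\begin{assumption}\label{ass:state}
The functions $b,\sigma,\eta,\sqrt\gamma,f$ are $L$-Lipschitz in $(x,m)$. The
functions $\gamma,f$, and the values of $b,\sigma,\eta$ at $x=0$, are bounded by
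$L$. The function $\phi$ is Borel and differentiable in $x$, and $\phi_x$ is
bounded by $L$ and $L$-Lipschitz in $x$.
\end{assumption}

\begin{assumption}\label{ass:intensity}
For $k=1,\dots,n$, the function $\lambda_k:[0,T]\times\sC\times A\to[0,L]$ is
Borel and differentiable in $m$ along $\sC$. Its gradient $\nabla\lambda_k$ is
Borel, bounded by $L$ and $L$-Lipschitz in $m$.
\end{assumption}

For example, let $h$ be bounded with two bounded derivatives in $x$. Then
$\phi=(h,h^2)$ and $\lambda(m)=m_2-m_1^2$, on the closed convex hull of the range
of $\phi$, give the variance of $h$. If $h\ge0$, then $\lambda(m)=m_1$ gives the
superposition of individual counts with intensities $h(X^j,u^j)$.

We suppress the arguments $(t,a)$ of $\lambda_k$, and define, for
$m,\xi\in\sC$ and $\rho\in\R$,
\begin{equation}\label{eq:kappa}
D_k(m;\xi)=\langle\nabla\lambda_k(m),\xi-m\rangle,\qquad
\kappa_k^\rho(m;\xi)=\ind_{\{\lambda_k(m)\le\rho\}}D_k(m;\xi)^+ .
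\end{equation}
Since $D_k\ge0$ at the zeros of $\lambda_k$, the rate \eqref{eq:intro} equals
$\kappa_k^0(m;\phi(x,u))$. Fix $c\ge L$ with $|D_k|\le c$. The letter $C$ denotes
constants that depend only on $T,L,n,c$ and the bounds of $\sC$ and $A$.

The \emph{public space} carries a random element $\Theta$ of a standard Borel
space, called the lottery, and counting processes $Y=(Y_1,\dots,Y_n)$. Its
filtration $\GG$ is given by $\mathcal G_t=\sigma(\Theta,Y_s:s\le t)$. Each agent
has a copy of the \emph{private space}. It carries a uniform variable
$\vartheta$ known at time zero, a Brownian motion $W$, a Poisson random measure
$\bar N$ with compensator $\nu(\mathrm d\zeta)\mathrm dt$, and a counting process
$Z$. Under the reference probability $\QQ$ on a product of these canonical
spaces, all coordinates are independent, and the \emph{counts} $Y_k,Z$ are
Poisson processes of rate $c$. The other coordinates are called
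\emph{exogenous}. Filtrations are not completed. Stochastic equations are solved
in the augmentation, and we fix predictable versions of the left limits of their
solutions.

A \emph{protocol} $\fp=(\Theta,\HH,a)$ consists of a lottery, a filtration
$\HH\subset\GG$ of disclosed information, and a $\GG$-predictable $A$-valued
process $a$. It is \emph{transparent} if $\HH=\GG$. It is \emph{plain} if, in
addition, $\Theta$ is constant and $A$ is a single point. The plain protocol is
the ordinary game with public counts and no controller.

A \emph{strategy} is a $U$-valued process that is predictable for the filtration
generated by $\HH$, $\vartheta$ and $Z$. The proofs are unchanged if every agent
also observes its own $W$ and $\bar N$. Given a strategy $u$ and a predictable
$\sC$-valued process $m$, the state solves
\begin{equation}\label{eq:state}
\mathrm dX_t=b\dd t+\sigma\dd W_t+\int_E\eta(\zeta)\,\widetilde N(\mathrm d\zeta,\mathrm dt),
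\qquad X_0=x_0.
\end{equation}
Here $\widetilde N$ is the compensated measure, and the coefficients are
evaluated at $(t,X_{t-},m_t,u_t,a_t)$. The realized cost is
\[
\Phi(X,m,u,a)=\int_{[0,T]}f(t,X_{t-},m_t,u_t,a_t)\,\tau(\mathrm dt).
\]

Let $P_r$ enumerate the counts on a finite product of these spaces. For bounded
nonnegative predictable processes $\ell=(\ell_r)$, put
\begin{equation}\label{eq:M}
M_t^\ell=\exp\Bigl\{\sum_r\int_0^t(c-\ell_r)\dd s\Bigr\}
\prod_r\prod_{s\le t:\,\Delta P_r(s)=1}\frac{\ell_r(s)}c,
\qquad \PP^\ell=M_T^\ell\,\QQ .
\end{equation}
We use two standard facts \citep{jacod,bremaud}.
\begin{enumerate}[label=(F\arabic*)]
\item $\PP^\ell$ is a probability. Under it the exogenous variables keep their
law, and each $W$ and $\bar N$ keeps its characteristics. The counts have
intensities $\ell$, also when the exogenous variables are revealed at time zero.
\item Suppose that variables with the exogenous law are revealed at time zero,
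and that counting processes without common jumps have as intensities the
functionals $\ell$, evaluated at these variables and processes. Then their joint
law is $\PP^\ell$.
\end{enumerate}
In particular, (F2) identifies the marginal law of any set of coordinates whose
intensities involve only that set. Let $X,X'$ solve \eqref{eq:state} with the
same noises and strategy and with inputs $m,m'$. By (F1), It\^o's isometry and
Gronwall's inequality, for every $\ell$,
\begin{equation}\label{eq:sde}
\EE^\ell|X_{t-}-X'_{t-}|^2\le C\int_0^t\EE^\ell|m_s-m_s'|^2\dd s .
\end{equation}

We write $\|\PP-\PP'\|=\sup_B|\PP(B)-\PP'(B)|$. The next lemma collects known
types of estimates in the form needed below.

\begin{lemma}\label{lem:change}
Let $\ell,\ell'$ be as above, and put
$h_t=\sum_r\bigl(\sqrt{\ell_r(t)}-\sqrt{\ell'_r(t)}\bigr)^2$.
\begin{enumerate}
\item If $\ell\le\ell'$ and $I=\sum_r\int_0^T(\ell_r'-\ell_r)\dd t$, then
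$M_T^\ell\le e^{I}M_T^{\ell'}$ and $\|\PP^\ell-\PP^{\ell'}\|\le\EE^\ell I$.
\item In general,
\[
\EE^\QQ\sqrt{M_T^\ell M_T^{\ell'}}
=\EE^{\sqrt{\ell\ell'}}e^{-\frac12\int_0^Th_t\dd t},\qquad
\|\PP^\ell-\PP^{\ell'}\|\le3\Bigl(\EE^\ell\int_0^Th_t\dd t\Bigr)^{1/3}.
\]
\item Suppose that $\ell'$ is bounded away from zero and $\ell(s)\le R_s\ell'(s)$
for a deterministic $R_s\ge1$. Then the relative entropy of $\PP^\ell$ with
respect to $\PP^{\ell'}$ up to time $t$ is at most
$C\int_0^t(1+\log R_s)\,\EE^\ell h_s\dd s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions of (i) and (ii) are read off from \eqref{eq:M}. In (i) it
follows that $(M^\ell_T-M_T^{\ell'})^+\le IM_T^\ell$, which gives the second
assertion.

For (ii), fix $y>0$. Let $\ell''(t)=\ell'(t)$ while $\int_0^th_s\dd s\le y$, and
$\ell''(t)=\ell(t)$ afterwards. Then
$\EE^\QQ(M_T^\ell M_T^{\ell''})^{1/2}\ge e^{-y/2}$, so
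$\|\PP^\ell-\PP^{\ell''}\|\le(1-e^{-y})^{1/2}\le\sqrt y$. The densities
$M_T^{\ell''}$ and $M_T^{\ell'}$ agree outside $B=\{\int_0^Th_t\dd t>y\}$. Hence
$\|\PP^{\ell''}-\PP^{\ell'}\|\le\PP^{\ell''}(B)\le\PP^\ell(B)+\sqrt y$. Apply
Markov's inequality and optimize over $y$.

In (iii), the entropy equals $\EE^\ell\int_0^t\sum_r\ell_r'\,g(\ell_r/\ell_r')\dd s$
with $g(x)=x\log x-x+1$. The ratio $g(x)/(\sqrt x-1)^2$ extends continuously to
$[0,\infty)$ and is asymptotic to $\log x$ at infinity.
\end{proof}

\subsection{The $N$-agent game}

Fix a protocol and a profile $\bu=(u^1,\dots,u^N)$ of strategies. The state $X^j$
solves \eqref{eq:state} with the noises of agent $j$, the strategy $u^j$, and the
input
\[
m_t^N=\frac1N\sum_{j=1}^N\xi^j_t,\qquad \xi_t^j=\phi(X_{t-}^j,u_t^j).
\]
Under $\QQ$ the strategies are given processes, so this Lipschitz system has a
unique strong solution. The physical probability $\PP^\bu$ is defined by
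\eqref{eq:M} with the intensities
\[
\gamma_t^j=\gamma(t,X^j_{t-},m_t^N,u_t^j,a_t)\ \text{ for }Z^j,
\qquad N\lambda_k(m_t^N)\ \text{ for }Y_k .
\]
Agent $i$ minimizes $J_i^N(\bu)=\EE^\bu\Phi(X^i,m^N,u^i,a)$. The profile is an
\emph{$\eps$-Nash equilibrium} if $J_i^N(\bu)\le J_i^N(v,\bu^{-i})+\eps$ for every
$i$ and every strategy $v$. Its \emph{outcome} is
\[
o^N(\bu)=\Bigl(\Law_{\PP^\bu}(m^N,a),\ \frac1N\sum_{i=1}^NJ_i^N(\bu)\Bigr).
\]
Let $\cE^N_\eps$ be the set of outcomes of $\eps$-Nash equilibria, over all
protocols.

The paths $(m^N,a)$ lie in a fixed closed ball of $L^2(\tau;\mathsf H\times\R^q)$.
We metrize its weak topology by the norm $\sum_{j\ge1}2^{-j}|\langle\cdot,e_j\rangle|$,
where $(e_j)$ is an orthonormal basis. The distance $\mathsf d$ between two
outcomes is the $1$-Wasserstein distance between the laws plus the distance
between the costs. All outcomes then lie in one compact metric space.

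\subsection{The mean field game with alarms}

A continuum of agents using one strategy produces an aggregate along every
public history. We construct it by the weighted fixed-point argument of
\citet{xyb}. Write $\EE^1$ for integration over the private space under $\QQ$.

\begin{proposition}\label{prop:flow}
For every protocol and every strategy $u$, there is a $\GG$-predictable
$\sC$-valued process $\bar m$, unique up to modification, such that
\begin{equation}\label{eq:flow}
\bar m_t=\EE^1\bigl[M_{t-}\,\phi(X_{t-},u_t)\bigr],\qquad 0\le t\le T .
\end{equation}
Here $X$ solves \eqref{eq:state} with $(\bar m,u)$, and $M$ is the likelihood
\eqref{eq:M} of $Z$ alone, with intensity $\gamma(t,X_{t-},\bar m_t,u_t,a_t)$.
\end{proposition}

\begin{proof}
For a $\GG$-predictable $\sC$-valued input $m$, let $\Gamma(m)$ be the right side
of \eqref{eq:flow}. It is predictable by Fubini's theorem, and it takes values in
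$\sC$ because $\EE^1M_{t-}=1$. We have $0\le M\le e^{cT}$ and
$\mathrm dM_t=M_{t-}(\gamma/c-1)(\mathrm dZ_t-c\dd t)$. Since $\gamma$ is
Lipschitz, It\^o's isometry, \eqref{eq:sde} and Gronwall's inequality give, for two
inputs,
\[
\EE^\QQ|\Gamma(m)_t-\Gamma(m')_t|^2
\le C\,\EE^\QQ\bigl[|M_{t-}-M'_{t-}|^2+|X_{t-}-X'_{t-}|^2\bigr]
\le C\int_0^t\EE^\QQ|m_s-m'_s|^2\dd s .
\]
Thus an iterate of $\Gamma$ is a contraction in $L^2(\mathrm dt\otimes\QQ)$.
Applying $\Gamma$ to the fixed point defines $\bar m_t$ for every $t$.
\end{proof}

We call $\bar m$ the \emph{flow} of $u$. Let a representative agent use a
strategy $v$, and let $X^v$ solve \eqref{eq:state} with $(\bar m,v)$. For a
tolerance $\rho\in\R$, define $\PP^{v,\rho}$ by the intensities
\begin{equation}\label{eq:limit}
\gamma(t,X^v_{t-},\bar m_t,v_t,a_t)\ \text{ for }Z,\qquad
\kappa_k^\rho\bigl(\bar m_t;\phi(X^v_{t-},v_t)\bigr)\ \text{ for }Y_k ,
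\end{equation}
and put $J^\rho(v;u)=\EE^{v,\rho}\Phi(X^v,\bar m,v,a)$. The flow is a fixed
functional of $(\Theta,Y)$, but the agent now controls the law of $Y$.

The triple $(\fp,u,\rho)$ is an \emph{$\eps$-equilibrium} if $\rho\le\eps$ and
$J^\rho(u;u)\le J^\rho(v;u)+\eps$ for all $v$. Its outcome is
$(\Law_{\PP^{u,\rho}}(\bar m,a),J^\rho(u;u))$. Let $\cE_\eps$ be the set of these
outcomes, and put
\[
\cE=\bigcap_{\eps>0}\overline{\cE_\eps}.
\]
For $\rho<0$ we have $Y\equiv0$, and the agent takes $(\bar m,a)$ as given. This
is the usual mean field game, with a possibly random flow. In that case we write
$\PP^{v,\mf}$ and $J^\mf$. Allowing only $\rho<0$ in the definition of $\cE$ gives
the set $\cE^\mf\subset\cE$.

We shall build protocols by \emph{composition}. Let $\fp$ be a protocol. On a
second public space, let $\Psi=(\Theta,Y')$ consist of a copy of $\Theta$,
determined by the new lottery, and an adapted counting process $Y'$. Suppose that
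the reference law of $\Psi$ is absolutely continuous with respect to that of
$(\Theta,Y)$. Then $\Psi^{-1}\HH$ and $a\circ\Psi$ define a protocol
$\fp\circ\Psi$. By the Doob--Dynkin lemma, its strategies are exactly the
processes $v\circ\Psi$, where $v$ is a strategy for $\fp$. Composition commutes
with stochastic integration against the private noises, as one checks on
elementary integrands. By uniqueness, the states and flows for $\fp\circ\Psi$ are
those for $\fp$, composed with $\Psi$.

\section{First-order effect of one agent}\label{sec:one}

\subsection{Square roots of the intensities}

For fixed $(t,a)$, put
\[
\Delta(m,m')=|m-m'|^2+\sum_{k=1}^n\bigl(\sqrt{\lambda_k(m)}-\sqrt{\lambda_k(m')}\bigr)^2 .
\]
Then $\sqrt\Delta$ is a metric, and $\Delta(m,m')\le C|m-m'|$. Where the alarm rate
is positive, $\sqrt{\lambda_k}$ is not Lipschitz. Parts (iii) and (iv) below show
that it still behaves like a Lipschitz function under displacement of the states
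and under sampling.

\begin{lemma}\label{lem:root}
The following bounds hold uniformly in $(t,a)$, $k$ and $N$.
\begin{enumerate}
\item $D_k(m;\xi)\ge-C\sqrt{\lambda_k(m)}$.
\item If $\pi$ is a probability on $\sC$ with mean $m$, then
$\int D_k(m;\cdot)\dd\pi=0$ and $\int D_k(m;\cdot)^2\dd\pi\le C\lambda_k(m)$.
\item If $m=\frac1N\sum_j\phi(x_j,u_j)$ and $m'=\frac1N\sum_j\phi(x'_j,u_j)$, then
$\Delta(m,m')\le\frac CN\sum_j|x_j-x_j'|^2$.
\item If $S$ is the average of $N$ independent $\sC$-valued random variables, then
$\EE\exp\{N\Delta(S,\EE S)/C\}\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $k$. Assumption~\ref{ass:intensity} gives
\begin{equation}\label{eq:taylor}
|\lambda(m')-\lambda(m)-D(m;m')|\le L|m'-m|^2 .
\end{equation}

(i) For $0<s\le1$ we have $0\le\lambda(m+s(\xi-m))\le\lambda(m)+sD(m;\xi)+Cs^2$.
Take $s=\sqrt{\lambda(m)/L}$, or let $s\downarrow0$ if $\lambda(m)=0$.

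(ii) The first claim holds because $D(m;\cdot)$ is affine. Let $V$ be the second
integral. For $0<s\le1/c$, the measure $(1-sD(m;\cdot))\pi$ is a probability. Its
mean $m_s\in\sC$ satisfies $D(m;m_s)=-sV$ and $|m_s-m|^2\le Cs^2V$. By
\eqref{eq:taylor}, $0\le\lambda(m)-sV+Cs^2V$. Choose a constant $s$ with
$Cs\le1/2$.

(iii) Give $(\R^d)^N$ the norm $\|z\|^2=\frac1N\sum_j|z_j|^2$, and put
$g(x)=\lambda(\frac1N\sum_j\phi(x_j,u_j))$. By \eqref{eq:taylor} and
Assumption~\ref{ass:state}, for each $x$ there is a linear form $l$ with
$|g(x+z)-g(x)-l(z)|\le C\|z\|^2$. Since $g\ge0$, the quadratic
$g(x)+s\,l(z)+Cs^2\|z\|^2$ is nonnegative for all real $s$. Hence
$|l(z)|\le2\sqrt{Cg(x)}\,\|z\|$, and $g(x+z)\le(\sqrt{g(x)}+\sqrt C\|z\|)^2$. Thus
$\sqrt g$ is Lipschitz. The map from $x$ to the aggregate is Lipschitz as well.

(iv) Put $m=\EE S$. We have $\EE|S-m|\le C/\sqrt N$. By the bounded differences
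inequality, $N|S-m|^2$ has an exponential tail with uniform constants. The
variable $D(m;S)$ is centred and is an average of bounded independent terms. By
(ii), applied to the average of the $N$ laws, their variances sum to at most
$CN\lambda(m)$. Put $\psi(x)=x^2/(\lambda(m)+|x|)$, with $\psi(0)=0$. Bernstein's
inequality gives
\[
\PP\bigl(|D(m;S)|\ge x\bigr)\le2e^{-N\psi(x)/C},\qquad x>0 .
\]
So $N\psi(D(m;S))$ also has a uniform exponential tail. The function $\psi$
increases with $|x|$, and satisfies $\psi(2x)\le4\psi(x)$ and $\psi(x)\le|x|$.
Therefore $\psi(x+y)\le4\psi(x)+2|y|$, and \eqref{eq:taylor} yields
\[
\bigl(\sqrt{\lambda(S)}-\sqrt{\lambda(m)}\bigr)^2
\le2\psi\bigl(\lambda(S)-\lambda(m)\bigr)\le8\psi(D(m;S))+4L|S-m|^2 .
\]
Hence $N\Delta(S,m)$ has a uniform exponential tail, which proves (iv).
\end{proof}

An agent who follows the population therefore causes almost no alarms, and none
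at all when $\rho=0$.

\begin{corollary}\label{cor:quiet}
For a population strategy $u$ and $\rho\ge0$, we have
$\|\PP^{u,\rho}-\PP^{u,\mf}\|\le C\sqrt\rho$.
\end{corollary}

\begin{proof}
Under $\PP^{u,\mf}$, the conditional mean of $\phi(X^u_{t-},u_t)$ given
$(\Theta,Y)$ is $\bar m_t$. By Lemma~\ref{lem:root}(ii), the expected alarm rate is
at most $C\sqrt\rho$. Apply Lemma~\ref{lem:change}(i).
\end{proof}

\subsection{A law of large numbers given the pooled counts}

For the rest of this section, fix a protocol and a profile $\bu$. The
\emph{mixture} of $\bu$ is the strategy $u$ that selects $u^j$ with
$j=\lceil N\vartheta\rceil$ and runs it with the fractional part of $N\vartheta$ as
randomizer. Let $\bar m$ be its flow. Let $\bar X^j$ solve \eqref{eq:state} with
the noises of agent $j$ and with $(\bar m,u^j)$, and put
\[
\bar\gamma^j_t=\gamma(t,\bar X^j_{t-},\bar m_t,u^j_t,a_t),\qquad
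S_t=\frac1N\sum_{j=1}^N\phi(\bar X^j_{t-},u_t^j).
\]
Suppose that each $Z^j$ has intensity $\bar\gamma^j$ and that $Y$ has
$\GG$-predictable intensities. Then the likelihood factorizes over the agents.
They are independent given $(\Theta,Y)$, and \eqref{eq:flow} reads
\begin{equation}\label{eq:mean}
\EE[S_t\mid\Theta,Y]=\bar m_t .
\end{equation}

Define $\PP^*$ by the intensities $\gamma^j$ for $Z^j$ and $N\lambda_k(m^N)+c$ for
$Y_k$. The extra rate $c$ will dominate the alarms of any one agent.

\begin{proposition}\label{prop:lln}
There is $\alpha_0\in(0,1]$, depending only on the same data as $C$, such that
\[
\sup_{t\le T}\EE^*\Delta(m_t^N,\bar m_t)\le C\delta,\qquad\text{where }\delta=N^{-\alpha_0}.
\]
\end{proposition}

\begin{proof}
Let $t\mapsto\delta_t\in[1/N,1]$ be a nondecreasing function, to be chosen below,
and put $w_t=\log(e/\delta_t)\ge1$. The constants in this proof do not depend on
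that choice. Set
\[
z_t=\EE^*\Delta(m^N_t,\bar m_t),\qquad
x_t=\frac1N\sum_j\EE^*|X^j_{t-}-\bar X^j_{t-}|^2,\qquad y_t=z_t+x_t+\delta_t .
\]
By \eqref{eq:sde}, $x_t\le C\int_0^tz_s\dd s$.

Define $\bD$ by the intensities $\bar\gamma^j_t+\delta_t$ for $Z^j$ and
$N(\lambda_k(\bar m_t)+\delta_t)$ for $Y_k$. The intensities of $\PP^*$ are at most
$C/\delta_t$ times those of $\bD$. Since $\sqrt\gamma$ is Lipschitz and
$N\delta_t\ge1$, the process $h$ of Lemma~\ref{lem:change} satisfies
$\EE^*h_t\le CNy_t$. The relative entropy $H_t$ of $\PP^*$ with respect to $\bD$ up
to time $t$ therefore satisfies
\begin{equation}\label{eq:entropy}
H_t\le CN\int_0^tw_sy_s\dd s .
\end{equation}

Under $\bD$ the agents are again independent given $(\Theta,Y)$. The conditional
mean $m'_t$ of $S_t$ is $\mathcal G_t$-measurable, because each private likelihood
is a martingale when $(\Theta,Y)$ is held fixed. Apply Lemma~\ref{lem:change}(i) to
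each agent on $[0,t]$, with $(\Theta,Y)$ fixed. Together with \eqref{eq:mean}, this
gives $|m_t'-\bar m_t|\le C\delta_t$, and hence
$\Delta(m'_t,\bar m_t)\le C\delta_t$.

For a bounded variable $V$ that is known at time $t$, the entropy inequality states
that $\EE^*V\le H_t+\log\EE^\bD e^V$. We use it with $V=N\Delta(S_t,m'_t)/C$, and
apply Lemma~\ref{lem:root}(iv) conditionally on $(\Theta,Y)$. This gives
\[
\EE^*\Delta(S_t,m_t')\le C(1+H_t)/N .
\]
By Lemma~\ref{lem:root}(iii), $\EE^*\Delta(m_t^N,S_t)\le Cx_t$. The triangle
inequality for $\sqrt\Delta$ and \eqref{eq:entropy} now give a constant $C_1$ with
\[
y_t\le C_1\delta_t+C_1\int_0^tw_sy_s\dd s .
\]

Choose $\delta_t=e\,(eN)^{-\exp(-2C_1t)}$. Then $\delta_0=1/N$ and
$\dot\delta_t=2C_1w_t\delta_t$. We may assume $\delta_T\le1$, since otherwise $N$ is
bounded by a constant and the claim is trivial. The finite number
$K=\sup_ty_t/\delta_t$ satisfies $K\le C_1+K/2$. Hence $y_t\le2C_1\delta_T$, and the
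claim holds with $\alpha_0=e^{-2C_1T}$.
\end{proof}

\subsection{Replacing one agent}

Put $\rho_N=\delta^{2/3}$. Add an agent $0$ with a strategy $v$, and let $\bar X^0$
solve \eqref{eq:state} with its noises and with $(\bar m,v)$. Write
$\bar\xi^0_t=\phi(\bar X^0_{t-},v_t)$ and
$\bar\gamma^0_t=\gamma(t,\bar X^0_{t-},\bar m_t,v_t,a_t)$. Define $\bA^v$ by the
intensities
\begin{equation}\label{eq:A}
\bar\gamma^0\ \text{ for }Z^0,\qquad
\gamma^j\ \text{ for }Z^j\ (1\le j\le N),\qquad
N\lambda_k(m^N)+\kappa_k^{\rho_N}(\bar m;\bar\xi^0)\ \text{ for }Y_k .
\end{equation}
Under $\bA^v$ all $N$ agents follow $\bu$, and agent $0$ does nothing to them except
add alarms to the pooled counts. Put
\[
\widetilde J(v)=\EE^{\bA^v}\Phi(\bar X^0,\bar m,v,a),\qquad
\tilde o=\bigl(\Law_{\bA^u}(\bar m,a),\widetilde J(u)\bigr).
\]
The next result says that, on average over the agents, this accounts for the whole
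effect of a deviation.

\begin{proposition}\label{prop:replace}
For all strategies $v^1,\dots,v^N$,
\[
\frac1N\sum_{i=1}^N\bigl|J_i^N(v^i,\bu^{-i})-\widetilde J(v^i)\bigr|\le C\delta^{1/9}.
\]
Moreover, $\mathsf d(o^N(\bu),\tilde o)\le C\delta^{1/9}$.
\end{proposition}

\begin{proof}
If $\kappa_k^{\rho_N}$ is replaced by $c$ in \eqref{eq:A}, the marginal law without
agent $0$ becomes $\PP^*$. By Lemma~\ref{lem:change}(i), for every $v$ and every
variable $V\ge0$ that does not involve agent $0$,
\begin{equation}\label{eq:dom}
\EE^{\bA^v}V\le e^{ncT}\,\EE^*V .
\end{equation}

Fix $i$, let agent $0$ use $v^i$, and write $\EE_i$ for expectation under
$\bA^{v^i}$. On the same space, solve the $N$-agent system in which agent $0$ takes
the place of agent $i$. Denote its states by $X^{j,i}$, $j\ne i$, and its aggregate
by $m^{N,i}$. Define $\bB^i$ by the physical intensities of this system, together
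with $\gamma^i$ for the unused count $Z^i$. By (F2), the system has under $\bB^i$ the
physical law of the profile $(v^i,\bu^{-i})$.

\emph{Step 1: the states.} Put $Q_t=\sum_{j\ne0,i}|X^{j,i}_{t-}-X^j_{t-}|^2$. The
actions of the agents $j\ne0,i$ are the same processes in both systems. Hence
$N|m_t^{N,i}-m_t^N|^2\le C(Q_t+1/N)$. By \eqref{eq:sde} and Gronwall's inequality,
\begin{equation}\label{eq:others}
\EE_i\bigl[Q_t+N|m_t^{N,i}-m_t^N|^2\bigr]\le C/N .
\end{equation}
Proposition~\ref{prop:lln}, \eqref{eq:dom} and \eqref{eq:sde} then give
\begin{equation}\label{eq:own}
\EE_i\bigl[|m_t^{N,i}-\bar m_t|^2+|X^{0,i}_{t-}-\bar X^0_{t-}|^2\bigr]\le C\delta,
\qquad t\le T.
\end{equation}

\emph{Step 2: the intensities.} We estimate $\EE_ih_t$ for the pair
$(\bA^{v^i},\bB^i)$. By \eqref{eq:others}, \eqref{eq:own} and the Lipschitz property
of $\sqrt\gamma$, all private channels together contribute at most $C\delta$.

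Fix a pooled channel, and omit $k$ and $t$. The aggregate
$\widetilde m=m^N+(\bar\xi^0-\xi^i)/N$ is formed from the same actions as $m^{N,i}$.
By Lemma~\ref{lem:root}(iii) and Step 1,
\[
N\,\EE_i\bigl(\sqrt{\lambda(m^{N,i})}-\sqrt{\lambda(\widetilde m)}\bigr)^2
\le C\,\EE_i\bigl[Q+|X^{0,i}-\bar X^0|^2\bigr]\le C\delta .
\]
Write $\kappa=\kappa^{\rho_N}(\bar m;\bar\xi^0)$ and $\Delta=\Delta(m^N,\bar m)$. It
remains to bound
\[
R_i=\bigl(\sqrt{N\lambda(\widetilde m)}-\sqrt{N\lambda(m^N)+\kappa}\bigr)^2 .
\]
By \eqref{eq:taylor}, the difference of the two radicands is
\[
G=D(m^N;\bar\xi^0)-D(m^N;\xi^i)-\kappa+O(1/N).
\]
It is bounded, and both $R_i\le|G|$ and $N\lambda(m^N)R_i\le G^2$ hold.

Suppose first that $\lambda(\bar m)>\rho_N$. If $\lambda(m^N)\ge\rho_N/4$, then
$R_i\le C/(N\rho_N)$. Otherwise $\Delta\ge\rho_N/4$, and so $R_i\le C\Delta/\rho_N$.

Suppose next that $\lambda(\bar m)\le\rho_N$. Then $\kappa=D(\bar m;\bar\xi^0)^+$, and
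Lemma~\ref{lem:root}(i) gives
$|D(m^N;\bar\xi^0)-\kappa|\le C(\sqrt\Delta+\sqrt{\rho_N})$. In both cases,
\begin{equation}\label{eq:Ri}
R_i\le C\Bigl(\sqrt\Delta+\sqrt{\rho_N}+\frac{\Delta+1/N}{\rho_N}\Bigr)
+\ind_{\{\lambda(\bar m)\le\rho_N\}}|D(m^N;\xi^i)| .
\end{equation}
The right side does not involve agent $0$. By \eqref{eq:dom}, we may integrate it
under $\PP^*$, which does not depend on $i$. Lemma~\ref{lem:root}(ii), applied to the
empirical measure of $\xi^1,\dots,\xi^N$, gives
\[
\frac1N\sum_i|D(m^N;\xi^i)|\le C\sqrt{\lambda(m^N)}
\le C\bigl(\sqrt{\lambda(\bar m)}+\sqrt\Delta\bigr).
\]
Averaging \eqref{eq:Ri} and using Proposition~\ref{prop:lln}, we obtain
\[
\frac1N\sum_i\EE_iR_i\le C\bigl(\sqrt\delta+\sqrt{\rho_N}+\delta/\rho_N\bigr)\le C\delta^{1/3}.
\]
Lemma~\ref{lem:change}(ii) and Jensen's inequality now yield
\begin{equation}\label{eq:TV}
\frac1N\sum_i\|\bA^{v^i}-\bB^i\|\le C\delta^{1/9}.
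\end{equation}

\emph{Step 3: costs and outcomes.} Since $f$ is bounded and Lipschitz in $(x,m)$,
the first claim follows from \eqref{eq:own} and \eqref{eq:TV}. For the second, take
$v^i=u^i$. The law of $(m^{N,i},a)$ under $\bB^i$ is then $\Law_{\PP^\bu}(m^N,a)$ for
every $i$. By the definition of the mixture, $\tilde o$ is the average over $i$ of
$(\Law_{\bA^{u^i}}(\bar m,a),\widetilde J(u^i))$. The claim follows from
\eqref{eq:own}, \eqref{eq:TV} and the convexity of the Wasserstein distance.
\end{proof}

\section{A limit theorem for equilibria}\label{sec:limit}

\subsection{Convergence of the equilibrium sets}

To realize a limit equilibrium with $N$ agents, a channel that is silent for the
continuum must stay silent for a finite sample. This can fail. If
$\lambda(m)=|m-m_0|^2$, sampling errors of order $N^{-1/2}$ around $m_0$ produce
arrivals at a rate of order one. The following assumption excludes such false
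alarms. It is used only where stated.

\begin{assumption}\label{ass:false}
\leavevmode
\begin{enumerate}
\item There is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that
$\int\lambda_k\dd\pi\le\omega(\lambda_k(m))$ for all $(t,a)$, all $k$, and every
probability $\pi$ on $\sC$ with mean $m$.
\item Changing $m$ changes $\gamma(t,x,m,u,a)$ by at most a factor $L$.
\item Either $b,\sigma,\eta$ do not depend on $m$, or changing the states
$x,x_1,\dots,x_N$ changes $\gamma(t,x,m,u,a)$ and
$\lambda_k(\frac1N\sum_j\phi(x_j,u_j))$ by at most a factor $L$, for every $N$.
\end{enumerate}
\end{assumption}

By Jensen's inequality, (i) holds whenever the $\lambda_k$ are concave in $m$. This
includes linear intensities, variances, and the hyperbolic tangent of a variance.
The second alternative in (iii) allows interacting dynamics. It covers intensities
such as $u\,g(x)$ and $\sum_ju_j\,g(x_j)$, where $u\in[0,1]$ is an activation level
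and $g$ is bounded above and away from zero.

\begin{lemma}\label{lem:false}
Suppose that Assumption~\ref{ass:false} holds. Fix a protocol and a profile, and let
$\bar m$ be the flow of its mixture. Let $\PP^\ell$ give each $Z^j$ the intensity
$\gamma^j$, and each $Y_k$ an intensity at most $NL+c$. Then, for $\rho\ge0$,
\[
\EE^\ell\int_0^T\ind_{\{\lambda_k(\bar m_t)\le\rho\}}\lambda_k(m_t^N)\dd t
\le C_N\sqrt{\omega(\rho)} ,
\]
where $C_N$ does not depend on the protocol, the profile, $\ell$ or $\rho$.
\end{lemma}

\begin{proof}
In the first alternative of (iii) we have $X^j=\bar X^j$. In either alternative,
therefore, $\gamma^j\le L^2\bar\gamma^j$ and $\lambda_k(m^N)\le L\lambda_k(S)$. Define
$\bD$ by the intensities $\bar\gamma^j$ for $Z^j$ and $c$ for $Y_k$. By \eqref{eq:M},
$\PP^\ell$ has a density with respect to $\bD$ that is at most
$e^{(n+N)cT}(L^2+NL)^{K}$, where $K$ is the total number of arrivals. By
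Lemma~\ref{lem:change}(i), $\bD\le e^{(n+N)cT}\QQ$, and $K$ is Poisson under $\QQ$.
So the density is bounded in $L^2(\bD)$ by a constant $C_N$. By \eqref{eq:mean} and
Assumption~\ref{ass:false}(i),
\[
\EE^\bD\bigl[\ind_{\{\lambda_k(\bar m_t)\le\rho\}}\lambda_k(S_t)^2\bigr]\le L\,\omega(\rho).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We say that sets $\mathcal A_N$ converge to $\mathcal A$ if, for every $r>0$ and all
large $N$, each of the two sets lies in the $r$-neighbourhood of the other.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:state} and~\ref{ass:intensity}, there are constants
$C,\alpha>0$ such that the following statements hold with $r_N=CN^{-\alpha}$.
\begin{enumerate}
\item For all $N$ and $\eps\ge0$, every point of $\cE_\eps^N$ is within $r_N$ of a
point of $\cE_{\eps+r_N}$. In particular, if $\eps_N\to0$, every limit point of
$\eps_N$-Nash outcomes lies in $\cE$.
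\item Every point of $\cE^\mf$ is within $r_N$ of a point of $\cE^N_{r_N}$. Under
Assumption~\ref{ass:false}, the same holds for every point of $\cE$.
\item Suppose that Assumption~\ref{ass:false} holds, or that $\cE=\cE^\mf$. If
$r_N\le\eps_N\to0$, then $\cE^N_{\eps_N}$ converges to $\cE$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\alpha=\alpha_0/9$, so that $r_N$ is a constant multiple of $\delta^{1/9}$.

(i) Let $\bu$ be an $\eps$-Nash equilibrium for $\fp$, with mixture $u$. We let the
controller of the limit game simulate the $N$ agents and insert the true alarms into
the simulated record.

The new lottery consists of $\Theta$, the exogenous variables of agents $1,\dots,N$,
and independent Poisson random measures for thinning. Given the alarm process $Y$,
construct counts $Z^1,\dots,Z^N$ and $Y^{\rm s}$ by thinning, one arrival at a time.
Their intensities are the bounded predictable functionals $\gamma^j$ and
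$N\lambda_k(m^N)$, evaluated with $Y'=Y^{\rm s}+Y$ as the pooled record. Under the
reference probability, $Y_k$ has rate $c$, so the simulated system has law $\PP^*$ by
(F2). Thus $\Psi=(\Theta,Y')$ has an absolutely continuous law, and the protocol
$\fp\circ\Psi$ is defined.

Consider the limit game for $\fp\circ\Psi$, with population strategy $u\circ\Psi$ and
tolerance $\rho_N$. Label the representative agent $0$. Its strategy has the form
$v\circ\Psi$. Use the filtration that reveals $\Theta$ and the exogenous variables of
agents $0,\dots,N$ at time zero, and reveals $Y$, $Z^0$ and the thinning measures
progressively. The intensities \eqref{eq:limit} are predictable for this filtration.
By Girsanov's theorem, the change of measure leaves the compensators of the thinning
measures unchanged. Hence $(Z^0,\dots,Z^N,Y')$ has the intensities \eqref{eq:A}, and
the joint law is $\bA^v$ by (F2). Consequently
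$J^{\rho_N}(v\circ\Psi;u\circ\Psi)=\widetilde J(v)$, and the outcome of
$(\fp\circ\Psi,u\circ\Psi,\rho_N)$ is $\tilde o$.

By Proposition~\ref{prop:replace} and the Nash property,
\[
\widetilde J(u)\le\frac1N\sum_iJ_i^N(\bu)+C\delta^{1/9}
\le\frac1N\sum_iJ_i^N(v,\bu^{-i})+\eps+C\delta^{1/9}
\le\widetilde J(v)+\eps+2C\delta^{1/9}.
\]
Since $\rho_N\le\delta^{1/9}$, we have $\tilde o\in\cE_{\eps+r_N}$. The same proposition
gives $\mathsf d(o^N(\bu),\tilde o)\le r_N$.

(ii) Fix $N$ and a point $o$ of $\cE$. Let $\eps\in(0,\delta]$, to be chosen below.
Take an $\eps$-equilibrium $(\fp,u,\rho)$ whose outcome is within $\delta$ of $o$, with
$\rho<0$ if $o\in\cE^\mf$. Let $\bar m$ be its flow, and let $\chi_k$ be the
$\GG$-predictable indicator of $\{\lambda_k(\bar m)\le\rho\}$.

The controller of the $N$-agent game keeps only the arrivals on nearly silent
channels. The retained record is defined, one arrival at a time, by
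\begin{equation}\label{eq:censor}
Y_k'(t)=\int_0^t\chi_k(s,\Theta,Y')\dd Y_k(s),\qquad\Psi=(\Theta,Y').
\end{equation}
Under $\QQ$ it has intensities $c\chi_k$, so its law is absolutely continuous. By
(F2), the game with protocol $\fp\circ\Psi$ has the same costs and outcomes as the
game with protocol $\fp$ and pooled intensities $N\chi_k\lambda_k(m^N)$. Regard $\chi$
as part of the controller's action. Then $\chi_k\lambda_k$ satisfies
Assumption~\ref{ass:intensity} with the same constants, and Section~\ref{sec:one}
applies to this modified game.

Take $\bu=(u,\dots,u)$. Its mixture is $u$, up to a measure-preserving change of
$\vartheta$, and has flow $\bar m$. Since $\rho\le\rho_N$, the pooled intensity in
\eqref{eq:A} becomes
\[
N\chi_k\lambda_k(m^N)+\kappa_k^\rho(\bar m;\bar\xi^0).
\]
If the first term is deleted, the marginal law of the public variables and agent $0$
is $\PP^{v,\rho}$. When $\rho<0$, that term is zero. Otherwise
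Lemma~\ref{lem:change}(ii), \eqref{eq:dom} and Lemma~\ref{lem:false} show that deleting
it changes $\bA^v$ by at most $C_N'\,\omega(\eps)^{1/6}$ in total variation. The
constant $C_N'$ does not depend on $v$ or on the equilibrium. We choose $\eps$ so small
that this bound is at most $\delta$.

By symmetry, $J_i^N(v,\bu^{-i})$ does not depend on $i$.
Proposition~\ref{prop:replace} therefore gives, for every $i$ and $v$,
\[
|J_i^N(v,\bu^{-i})-J^\rho(v;u)|\le C\delta^{1/9},\qquad
\mathsf d(o^N(\bu),o)\le C\delta^{1/9}.
\]
Thus $\bu$ is an $r_N$-Nash equilibrium whose outcome is within $r_N$ of $o$.

(iii) The compact sets $\overline{\cE_\eps}$ decrease to $\cE$, so they eventually lie
in every neighbourhood of $\cE$. Combine this with (i) and (ii).
\end{proof}

The proof of (ii) hides the discarded arrivals from the agents. For an exact
equilibrium with full disclosure, this is unnecessary.

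\begin{proposition}\label{prop:public}
Suppose that Assumption~\ref{ass:false} holds, and let $(\fp,u,0)$ be a
$0$-equilibrium with $\fp$ transparent. Then its outcome is a limit of outcomes of
$\eps_N$-Nash equilibria, with $\eps_N\to0$, for a transparent protocol with the same
lottery. If $\fp$ is plain, so is that protocol.
\end{proposition}

\begin{proof}
Define $\chi$ and $\Psi$ by \eqref{eq:censor} with $\rho=0$. Use the protocol
$(\Theta,\GG,a\circ\Psi)$, and let all agents play $u\circ\Psi$. In the rest of the
proof, $\bar m$ and $\chi$ are evaluated at $\Psi$. A deviation $v$ may now depend on
the whole record $Y$. By Proposition~\ref{prop:replace} and symmetry, its cost is
within $C\delta^{1/9}$ of $\widetilde J(v)$.

By Lemma~\ref{lem:false}, $\chi_k\lambda_k(m^N)=0$ almost everywhere under $\PP^*$. So
$Y'_k$ has intensity $c\chi_k$ under $\PP^*$, and the law of $\Psi$ does not depend on
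$N$. By dominated convergence,
\[
\EE^*\int_0^T\ind_{\{0<\lambda_k(\bar m_t)\le\rho_N\}}\dd t\longrightarrow0 .
\]
By Lemma~\ref{lem:change}(ii) and \eqref{eq:dom}, we may therefore replace the pooled
intensity in \eqref{eq:A} by
\[
(1-\chi_k)N\lambda_k(m^N)+\kappa_k^0(\bar m;\bar\xi^0),
\]
with an error in total variation that tends to zero uniformly in $v$.

After this replacement, $Y'_k$ has intensity $\kappa_k^0$. The intensities of $Y-Y'$
and $Z^1,\dots,Z^N$ involve only $(\Theta,Y')$ and agents $1,\dots,N$. The
representative agent of the limit game observes $(\Theta,Y')$. It can thus simulate
those agents and $Y-Y'$ from its own randomizer, by thinning, and then apply $v$. By
(F2), the cost of $v$ equals $J^0(v';u)$ for the resulting strategy $v'$, and so is at
least $J^0(u;u)$. For $v=u\circ\Psi$, the cost and the outcome are those of
$(\fp,u,0)$. The result follows from Proposition~\ref{prop:replace}.
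\end{proof}

\subsection{Validity of the usual mean field limit}

By Lemma~\ref{lem:change}(i), $\|\PP^{v,\rho}-\PP^{v,\mf}\|\le nT\sup\kappa^\rho$, where
the supremum is over all channels and arguments. Hence
\begin{equation}\label{eq:regular}
\lim_{\rho\downarrow0}\,\sup\kappa^\rho=0\quad\Longrightarrow\quad\cE=\cE^\mf .
\end{equation}
This covers uniformly positive intensities, and also intensities such as
$|m-m_0|^2$. The next theorem shows that the condition is sharp.

\begin{theorem}\label{thm:criterion}
Let $\sC$ be compact, let $A$ be a single point, and let $\lambda_1,\dots,\lambda_n$
satisfy Assumption~\ref{ass:intensity} and be independent of $t$. The following
statements are equivalent.
\begin{enumerate}
\item The alarm rates $\kappa_k^0$ vanish on $\sC\times\sC$.
\item For all $U,\phi,b,\sigma,\eta,\gamma,f$ satisfying Assumption~\ref{ass:state}, the
sets $\cE^N_{\eps_N}$ converge to $\cE^\mf$ whenever $r_N\le\eps_N\to0$.
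\item For all such data, every limit point of outcomes of exact Nash equilibria for the
plain protocol lies in $\cE^\mf$.
\end{enumerate}
\end{theorem}

\begin{proof}
By compactness and continuity, (i) implies the hypothesis of \eqref{eq:regular}. Then
(ii) follows from Theorem~\ref{thm:main}(iii). Since $\cE^\mf$ is closed, (ii) implies
(iii).

Suppose that (i) fails, so that $\lambda_k(m_*)=0$ and $\beta=D_k(m_*;\xi_*)>0$ for
some $k,m_*,\xi_*$. Take $U=\{0,1\}$ and $\phi(x,u)=(1-u)m_*+u\xi_*$, and let
$b,\sigma,\eta,\gamma$ be zero. The fraction $p$ of agents playing $1$ is a continuous
affine function of the aggregate. Fix $F>1/\beta$, and take the realized cost
\begin{equation}\label{eq:game}
\int_0^T(2p_t-u_t)\dd t+u_T+Fp_T .
\end{equation}
In the usual mean field game it is optimal to play $1$ before $T$ and $0$ at $T$. So an
$\eps$-equilibrium satisfies $\EE[\int_0^T(1-p_t)\dd t+p_T]\le\eps$, and every point of
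$\cE^\mf$ has cost $T$.

In the plain $N$-agent game, let all agents play $u_t=\ind_{\{Y_k(t-)\ge1\}}$ for
$0\le t\le T$. Channel $k$ then stays silent, and the cost is $0$. Let one agent deviate
to $v$, and let $T_1$ be the first arrival time of $Y_k$. Until $T_1$, this channel has
intensity $\beta_Nv_t$, where
\[
\beta_N=N\lambda_k\bigl(m_*+(\xi_*-m_*)/N\bigr)\longrightarrow\beta .
\]
The deviator's running cost is at least $-v_t$ before $T_1$. It is nonnegative after
$T_1$ if $N\ge2$. The terminal cost is at least $F(1-1/N)\ind_{\{T_1<T\}}$. The expected
cost is therefore at least
\[
\bigl(F(1-1/N)\beta_N-1\bigr)\,\EE\int_0^{T_1\wedge T}v_t\dd t ,
\]
which is nonnegative for large $N$. We obtain exact Nash equilibria with one common
outcome of cost $0$, so (iii) fails.
\end{proof}

A positive alarm rate need not matter in a particular game. If only the states are
monitored, a small deviation is detected with a probability of second order.

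\begin{proposition}\label{prop:convex}
Suppose that $\phi$ does not depend on $u$, that $U$ is a compact convex subset of a
Euclidean space of diameter at most $L$, and that $b,\sigma,\eta,\sqrt\gamma$ are also
$L$-Lipschitz in $u$. Then every $\eps$-equilibrium with $\eps\le1$ satisfies
\begin{equation}\label{eq:foc}
J^\mf(u;u)\le J^\mf\bigl(u+s(v-u);u\bigr)+C(\sqrt\eps+s^2)
\end{equation}
for all strategies $v$ and all $s\in[0,1]$. If, in addition, $J^\mf(\cdot\,;u)$ is convex
for every protocol and every $u$, then $\cE=\cE^\mf$.
\end{proposition}

\begin{proof}
We may assume $\rho\ge0$. Put $w=u+s(v-u)$. As in \eqref{eq:sde},
$\EE^\ell|X^w_{t-}-X^u_{t-}|^2\le Cs^2$ for every $\ell$. Let $M^w,M^u$ be the densities
of $\PP^{w,\mf},\PP^{u,\mf}$. The identity in Lemma~\ref{lem:change}(ii) gives
$\EE^\QQ(\sqrt{M^w}-\sqrt{M^u})^2\le Cs^2$.

With the constant $C_0$ of Lemma~\ref{lem:root}(i), put
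\[
g_t(x)=\ind_{\{\lambda_k(\bar m_t)\le\rho\}}\bigl(D_k(\bar m_t;\phi(x))+C_0\sqrt\rho\bigr).
\]
This function is bounded, dominates $\kappa_k^\rho(\bar m_t;\phi(x))\ge0$, and has a
Lipschitz gradient. As in Lemma~\ref{lem:root}(iii), $\sqrt{g_t}$ is Lipschitz. By
Lemma~\ref{lem:root}(ii), $\EE^{u,\mf}g_t(X^u_{t-})\le C_0\sqrt\rho$. Using
$M^w\le2M^u+2(\sqrt{M^w}-\sqrt{M^u})^2$, we obtain
\[
\EE^{w,\mf}g_t(X^w_{t-})\le2\,\EE^{w,\mf}g_t(X^u_{t-})+Cs^2\le C(\sqrt\rho+s^2).
\]
By Lemma~\ref{lem:change}(i), $|J^\rho(w;u)-J^\mf(w;u)|\le C(\sqrt\rho+s^2)$. Together with
Corollary~\ref{cor:quiet} and the equilibrium inequality, this proves \eqref{eq:foc}.

In the convex case, \eqref{eq:foc} with $s=\eps^{1/4}$ gives
$J^\mf(u;u)\le J^\mf(v;u)+C\eps^{1/4}$ for $\eps>0$. By Corollary~\ref{cor:quiet}, removing
the alarms changes the outcome by at most $C\sqrt\eps$. Hence $\cE\subset\cE^\mf$.
\end{proof}

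For $\eps=0$, inequality \eqref{eq:foc} gives the first-order condition from which the
maximum principle of the usual game is derived. In this setting alarms can deter large
deviations, but they do not change that condition.

\section{An example with variance-dependent observations}\label{sec:example}

Let $U=\{0,1\}$, $\sC=[0,1]$ and $\phi(x,u)=u$, so that the aggregate is the fraction $p$
of agents playing $1$. Let $A$ be a single point, let $b,\sigma,\eta,\gamma$ be zero, and
use the cost \eqref{eq:game} with $F>0$. Before $T$, action $1$ is free riding: it saves
the agent one unit and costs the population two. At $T$, action $1$ is a costly collective
punishment. The average cost is $\EE[\int_0^Tp_t\dd t+(1+F)p_T]$, so the McKean--Vlasov
optimum is $p\equiv0$.

There is one pooled channel, driven by the variance of the actions:
\[
\lambda(p)=\lambda_0+\beta\tanh\bigl(p(1-p)\bigr),\qquad\lambda_0\ge0,\quad\beta>0 .
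\]
This function is concave, so Assumption~\ref{ass:false} holds. By
Theorem~\ref{thm:main}(iii), the equilibrium sets converge to $\cE$.

\begin{proposition}\label{prop:example}
\leavevmode
\begin{enumerate}
\item If $\lambda_0>0$ or $\beta F<1$, then $\cE$ is a single point: $p=1$ on $[0,T)$,
$p_T=0$, and the cost is $T$.
\item If $\lambda_0=0$ and $\beta F\ge1$, then $\cE$ consists of all pairs
$(\Law(p),\EE\int_0^Tp_t\dd t)$, where $p$ is a random $[0,1]$-valued path with $p_T=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take an $\eps$-equilibrium with $\eps\le1$. Let $p^0,u^0$ be the flow and the action along
the history without arrivals. They are functions of the exogenous variables, and
$\EE[u_s^0\mid\Theta]=p^0_s$. Let $\Phi^0$ be the corresponding value of \eqref{eq:game}.
By Corollary~\ref{cor:quiet}, the outcome is within $C\sqrt\eps$ of
$(\Law(p^0),\EE\Phi^0)$.

Fix $t\in[0,T]$. Consider the deviation that follows $u$ before $t$, plays $1$ on $[t,T)$,
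and plays $0$ at $T$. Let $T_1$ be the first alarm time. By Corollary~\ref{cor:quiet}, the
event $\{T_1<t\}$ has probability at most $C\sqrt\eps$. Outside this event, the realized
cost is at most
\[
\Phi^0-\int_t^T(1-u_s^0)\dd s-u_T^0
+\ind_{\{T_1<T\}}\Bigl(F+2\int_{T_1}^T(1-p_s^0)\dd s\Bigr).
\]
Since $\lambda'\le\beta$, we have $\kappa^\rho(p;1)\le\beta(1-p)$. Given the exogenous
variables, $T_1$ therefore has density at most $\beta(1-p_s^0)$ on $[t,T)$. Put
$g(t)=\EE\int_t^T(1-p_s^0)\dd s$. The equilibrium inequality gives
\begin{equation}\label{eq:unravel}
(1-\beta F)\,g(t)+\EE p_T^0\le2\beta\int_t^Tg(s)\dd s+C\sqrt\eps .
\end{equation}
Taking $t=T$ shows that $\EE p_T^0\le C\sqrt\eps$. For all parameters, every point of $\cE$
thus has the form described in (ii).

If $\beta F<1$, then \eqref{eq:unravel} and Gronwall's inequality show that
$g(0)=O(\sqrt\eps)$. If $\lambda_0>\eps$, there are no alarms, and \eqref{eq:unravel} holds
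with $\beta$ replaced by $0$. The point in (i) belongs to $\cE^\mf$. This proves (i).

Now let $\lambda_0=0$ and $\beta F\ge1$. Let a disclosed lottery select one of finitely many
Borel paths $\pi:[0,T)\to\{0,1\}$, and disclose $Y$. Let $T_*$ be the first arrival time at
which $\pi$ equals $0$. The population follows $\pi$ up to $T_*$, plays $1$ afterwards, and
plays $\ind_{\{T_*<T\}}$ at $T$.

Take $\rho=0$ and any strategy $v$. The time $T_*$ has hazard rate $\beta v_t(1-\pi_t)$. The
running cost is at least $\pi_t-v_t(1-\pi_t)$ before $T_*$, and at least $1\ge\pi_t$ after it.
Hence
\[
J^0(v;u)\ge\EE\int_0^T\pi_t\dd t+(\beta F-1)\,\EE\int_0^{T_*\wedge T}v_t(1-\pi_t)\dd t
\ge\EE\int_0^T\pi_t\dd t=J^0(u;u).
\]
We have a $0$-equilibrium with $p=\pi$ on $[0,T)$ and $p_T=0$. Paths with values in $\{0,1\}$
are weakly dense among paths with values in $[0,1]$, and finitely supported laws are dense
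among all laws. Since $\cE$ is closed, (ii) follows.
\end{proof}

The threshold does not depend on the presence of a controller. In case (i), the outcomes of
all $\eps_N$-Nash equilibria with $\eps_N\to0$ converge to the free-riding outcome, whatever
the protocol. In case (ii), Proposition~\ref{prop:public} shows that the McKean--Vlasov
optimum is a limit of approximate Nash outcomes for the plain protocol. When $\beta F>1$, it
is an exact Nash outcome for all large $N$, by the proof of Theorem~\ref{thm:criterion}. Any
fixed background rate $\lambda_0>0$ removes these outcomes, so the limits $N\to\infty$ and
$\lambda_0\downarrow0$ do not commute.

\section{Conclusion}

Under Assumptions~\ref{ass:state} and~\ref{ass:intensity}, the influence of one agent on
pooled counts reduces in the limit to the alarm rate, which is the derivative of the intensity
on its zero set. Every limit of Nash outcomes belongs to the mean field game with alarms. For
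time-homogeneous intensities on a compact set, the usual mean field limit holds for all games
exactly when this rate is zero.

The full converse requires both a choice of disclosure and the absence of false alarms. For
the plain protocol we obtain the two inclusions of Theorem~\ref{thm:main}(i) and
Proposition~\ref{prop:public}, which need not match. We do not identify the exact limit when
false alarms and a positive alarm rate are both present, and the exponent $\alpha$ is not
claimed to be optimal. The results concern Nash equilibria, so reactions to alarms need not be
sequentially rational. Private intensities that vanish linearly in the aggregate are excluded
by Assumption~\ref{ass:state}.

\end{document}
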